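# THE PROJECTED JORDAN PRODUCT AND ITS LOGARITHMIC LOSS FOR THE SYMMETRIC CONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** A merit function of J.-S. Chen for the second-order cone complementarity problem penalizes only the projection $(x\circ y)_+$ of the Jordan product. We ask how much of the product this projection can discard on a general symmetric cone. For $x$ in the interior of the cone with condition number $\kappa$, and $y$ in the cone, we prove
$$\|x\circ y\|^2\le\Big(1+\frac{\ln\kappa}{2\pi}\Big)\|(x\circ y)_+\|^2,\qquad -\lambda_{\min}(x\circ y)\le\frac{\ln\kappa}{2\pi}\,\lambda_{\max}(x\circ y).$$
Among bounds independent of the rank, the logarithm is necessary in the first inequality and the coefficient $1/(2\pi)$ is optimal in the second. On an irreducible cone of rank at least two we find the best constant for each $x$, within a factor of three in the first inequality and exactly in the second. We also obtain asymptotically sharp bounds for the product and the commutator of positive matrices, and estimates of optimal order on the boundary of the cone. In contrast, no logarithm appears in the error bound for strongly monotone Lipschitz problems near a strictly complementary solution.

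**Key words:** symmetric cone, complementarity, merit function, Jordan product, condition number, error bound

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra of rank $r$ with cone of squares $\mathcal K$, and let $F:V\to V$. The symmetric cone complementarity problem (SCCP) asks for $\zeta\in V$ such that
$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle F(\zeta),\zeta\rangle=0.\tag{1}$$
It includes the nonlinear, second-order cone and semidefinite complementarity problems (NCP, SOCCP and SDCP).

One way to solve (1) is to minimize $\psi(F(\zeta),\zeta)$, where the merit function $\psi\ge0$ vanishes exactly on complementary pairs. A standard example [8] is the Fischer–Burmeister merit function $\psi_{\rm FB}(x,y)=\frac12\|(x^2+y^2)^{1/2}-x-y\|^2$. Extending an NCP function of Yamada, Yamashita and Fukushima [19], Chen [6] proposed for the SOCCP the function
$$\psi_\alpha:=\alpha\psi_0+\psi_{\rm FB},\qquad\psi_0(x,y):=\tfrac12\|(x\circ y)_+\|^2,\tag{2}$$
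where $\alpha>0$ and $(\cdot)_+$ is the projection onto $\mathcal K$. Related functions are studied in [7, 9], and for symmetric cones in [15].

The error bound and the bounded level sets in [6] both rest on the inequality $\langle x,y\rangle\le\sqrt2\,\|(x\circ y)_+\|$ of [6, Lemma 4.1]. For $x,y$ in a second-order cone, more is true. The two spectral values of $x\circ y$ have a nonnegative sum, so that
$$\|x\circ y\|^2\le2\,\|(x\circ y)_+\|^2.\tag{3}$$
Thus $\psi_0$ controls the whole product at feasible pairs. For the NCP the same holds with constant $1$. In higher rank, the sign of the trace only gives the constant $r$, which leaves room for $\psi_0$ to miss nearly all of $x\circ y$. This suggests the question of this paper: *how much of the Jordan product of a feasible pair can the projection in (2) discard, and what determines the loss?*

Jordan products of positive matrices have been studied for a long time. Strang [18] found sharp bounds for their extreme eigenvalues in terms of those of the two factors; see also [2, 3, 16] and the recent papers [1, 17]. For $X\succ0$ and $Y\succeq0$, the classical bound $\lambda_{\min}(X\circ Y)\ge-\frac18\lambda_{\max}(X)\lambda_{\max}(Y)$ gives
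$$-\lambda_{\min}(X\circ Y)\le\tfrac{\kappa}{8}\,\lambda_{\max}(X\circ Y),$$
where $\kappa$ is the condition number of $X$. The similarity of $XY$ to $X^{1/2}YX^{1/2}$ gives the factor $\sqrt\kappa$. Kahan's inequality [13] bounds the commutator by the *unprojected* Jordan product, with a factor logarithmic in the dimension. We are not aware of earlier sharp comparisons between the Jordan product and its own positive part for a given factor or a given condition number.

We show that the loss is governed by the number of different scales in the spectrum of one factor. For $x\in\operatorname{int}\mathcal K$ with eigenvalues $\lambda_1,\dots,\lambda_r$, define $D(x)$ by
$$\frac1{D(x)}:=\min\Big\{\sum_{i,j}k_{ij}p_ip_j\ \Big|\ p\ge0,\ \sum_ip_i=1\Big\},\qquad k_{ij}:=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}.\tag{4}$$
This is the maximum diversity of the matrix $(k_{ij})$ in the sense of Leinster and Meckes [14]. On an irreducible cone of rank at least two, the largest ratio of the negative part of $x\circ y$ to its positive part, in the spectral norm and over $y\in\mathcal K\setminus\{0\}$, is exactly $D(x)-1$ (Prop. 3.1). The best constant in the analog of (3) lies between $D(x)/3$ and $D(x)$ (Prop. 3.2). Moreover, $D(x)\le1+\frac1{2\pi}\ln\kappa$ (Lemma 3.1).

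For matrices, the positive part of $X\circ Y$ also controls $XY$ and $XY-YX$, and the best dimension-free constants are asymptotic to $\frac2{\pi^2}\ln\kappa$ (Prop. 3.3). Since iterates approach the boundary of $\mathcal K$, we give estimates that involve no condition number as well (Prop. 4.1). Finally, we show that the constant $\sqrt2$ survives in every rank in a bound for the natural residual, and this leads to an error bound (Prop. 4.2).

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm $\|\cdot\|$. On a second-order cone this is twice the usual inner product, which does not affect (3). The unit of $V$ is $\mathbf e$, and $x\preceq y$ means $y-x\in\mathcal K$. We put $z_-:=(-z)_+$, $|z|:=z_++z_-$ and $\kappa(x):=\lambda_{\max}(x)/\lambda_{\min}(x)$. The largest absolute eigenvalue of $z\in V$ is $\|z\|_\infty$, and for an arbitrary matrix $\|\cdot\|_\infty$ is the largest singular value. The algebra of real symmetric $r\times r$ matrices is $\mathcal S^r$, with $X\circ Y=\frac12(XY+YX)$, and $\mathbf 1$ is the vector of ones.

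## 2 Preliminaries

This section collects the facts on Jordan algebras that we need, for which we refer to [12], and introduces an averaging operator.

Each $x\in V$ has a spectral decomposition $x=\sum_i\lambda_ic_i$, where the Jordan frame $c_1,\dots,c_r$ consists of orthonormal primitive idempotents with sum $\mathbf e$. The cone $\mathcal K$ is self-dual. The operators $L_xy:=x\circ y$ and $P(x):=2L_x^2-L_{x^2}$ are self-adjoint, and $P(x)\mathcal K\subseteq\mathcal K$ for every $x\in V$. Also, $\|x\circ y\|_\infty\le\|x\|_\infty\|y\|_\infty$.

The frame gives the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, with $V_{ii}=\mathbb Rc_i$. On $V_{ij}$, the operators $L_x$ and $P(x)$ act as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. Let $c$ be a sum of some of the $c_i$ and let $d=\mathbf e-c$. Then $P(c)$ is the orthogonal projection onto a subalgebra with unit $c$. Checking on each $V_{ij}$ gives
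$$P(c)(x\circ y)=(P(c)x)\circ(P(c)y)\qquad\forall y\in V,\tag{5}$$
$$(1+t)P(c)+(1+t^{-1})P(d)=I+P(t^{1/2}c-t^{-1/2}d)\qquad\forall t>0.\tag{6}$$

The cone is irreducible exactly when $V$ is simple. In that case every Jordan frame is the diagonal frame of a subalgebra isomorphic to $\mathcal S^r$. This follows from the classification of simple algebras and the conjugacy of Jordan frames [12, Chapters IV and V]. Eigenvalues, norms and projections may be computed in this subalgebra, so examples need only be built in $\mathcal S^r$.

For $x\in\operatorname{int}\mathcal K$ we set
$$\Phi:=P(x^{1/2})L_x^{-1}.$$
For matrices, $\Phi$ is the Schur multiplier used in a standard proof of the arithmetic–geometric mean inequality [5, Chapter 5]. Part (c) below reverses that inequality on the cone.

**Lemma 2.1** *Let $x\in\operatorname{int}\mathcal K$. Then the following statements hold.*

**(a)** *$\Phi$ is self-adjoint with eigenvalues in $(0,1]$, $\Phi\mathbf e=\mathbf e$, and $\Phi\mathcal K\subseteq\mathcal K$.*

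**(b)** *$\Phi(x\circ y)\in\mathcal K$ if and only if $y\in\mathcal K$.*

**(c)** *For $w\in\mathcal K$, we have $\|w\|_\infty\le D(x)\|\Phi w\|_\infty$ and $\|w\|^2\le D(x)\langle\Phi w,w\rangle$.*

**Proof.** (a) The operator $\Phi$ acts on $V_{ij}$ as $k_{ij}\in(0,1]$, and $k_{ii}=1$. Since
$$k_{ij}=\int_0^\infty\sqrt{2\lambda_i}\,e^{-\tau\lambda_i}\cdot\sqrt{2\lambda_j}\,e^{-\tau\lambda_j}\,d\tau,\tag{7}$$
we have $\Phi=\int_0^\infty P(a_\tau)\,d\tau$ with $a_\tau:=\sum_i\sqrt{2\lambda_i}\,e^{-\tau\lambda_i}c_i$. Hence $\Phi\mathcal K\subseteq\mathcal K$.

(b) We have $\Phi(x\circ y)=P(x^{1/2})y$, and both $P(x^{1/2})$ and its inverse $P(x^{-1/2})$ preserve $\mathcal K$.

(c) Let $u$ be a primitive idempotent. The expression $\langle P(a)u,u\rangle=2\|a\circ u\|^2-\langle a^2,u^2\rangle$ is symmetric in $a$ and $u$, and $P(u)$ is the projection onto $\mathbb Ru$. Therefore $\langle P(a)u,u\rangle=\langle a,u\rangle^2$. The numbers $p_i:=\langle u,c_i\rangle$ are nonnegative with sum $1$, so
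$$\langle\Phi u,u\rangle=\int_0^\infty\langle a_\tau,u\rangle^2d\tau=\sum_{i,j}k_{ij}p_ip_j\ge\frac1{D(x)}.$$
Now let $w=\sum_j\mu_ju_j$ be a spectral decomposition. Since $w\succeq\mu_ju_j$, part (a) gives $\langle\Phi w,u_j\rangle\ge\mu_j/D(x)$. Choosing the largest $\mu_j$ proves the first inequality. Multiplying by $\mu_j$ and summing proves the second. □

All our lower bounds in Props. 3.1–4.1 come from the next construction.

**Lemma 2.2** *Let $X=\operatorname{diag}(\lambda_1,\dots,\lambda_m)\succ0$, and let $q\in\mathbb R^m$ satisfy $\sum_jk_{ij}q_j^2\le1$ whenever $q_i\ne0$. Then there is $Y\in\mathcal S^m$ with*
$$X\circ Y=I-qq^T,\qquad0\preceq Y\preceq X^{-1}.$$

**Proof.** The matrix $N:=\Phi(qq^T)=(k_{ij}q_iq_j)$ is positive semidefinite. With $i,j$ running over the support of $q$, we have
$$v^TNv=\sum_{i,j}k_{ij}(q_jv_i)(q_iv_j)\le\sum_{i,j}k_{ij}q_j^2v_i^2\le\|v\|^2.$$
So $0\preceq N\preceq I$, and $Y:=X^{-1/2}(I-N)X^{-1/2}$ has the required properties. □

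With $t_i:=\ln\lambda_i$ we have $k_{ij}=\operatorname{sech}\frac{t_i-t_j}2$. If the $t_i$ are at mutual distances at least $h>0$, then comparison with an integral gives
$$\sum_jk_{ij}\le1+2\sum_{n\ge1}\operatorname{sech}\frac{nh}2\le1+\frac{2\pi}h.\tag{8}$$
For $h=2\pi$, the inequalities $\operatorname{sech}s\le2e^{-s}$ and $e^\pi>23$ give the better bound
$$\sum_jk_{ij}\le1+\frac4{e^\pi-1}<\frac{13}{11}.\tag{9}$$

## 3 The projected Jordan product and its properties

We first estimate $D(x)$ and then show that it measures the loss in (2). A bound of order $\ln\kappa(x)$ for $D(x)$ can be deduced from the singular value estimates of Beckermann and Townsend [4] for Cauchy matrices. To reach the optimal coefficient we argue directly.

**Lemma 3.1** *For every $x\in\operatorname{int}\mathcal K$,*
$$1\le D(x)\le\min\Big\{r,\ 1+\frac{\ln\kappa(x)}{2\pi}\Big\}.\tag{10}$$
*If the eigenvalues of $x$ form a geometric progression and $\kappa(x)>1$, then*
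$$D(x)\ge\Big(\frac1r+\frac{2\pi}{\ln\kappa(x)}\Big)^{-1}.\tag{11}$$

**Proof.** Put $\ell:=\ln\kappa(x)$. For (11), take $p_i=1/r$ in (4) and use (8) with $h=\ell/(r-1)$.

For (10), let $p$ be feasible in (4) and put $E:=\sum k_{ij}p_ip_j$. Clearly $1/r\le\sum p_i^2\le E\le1$. It remains to show $1/E\le1+\ell/(2\pi)$, and we may assume $\ell>0$. After scaling $x$, all $t_i=\ln\lambda_i$ lie in $[-\ell/2,\ell/2]$. We distinguish two cases.

*Case (1): $\ell\le4.2$.* By (7), the form
$$\mathcal E(\mu,\nu):=\iint\operatorname{sech}\frac{s-t}2\,d\mu(s)\,d\nu(t)$$
is positive semidefinite on finitely supported measures. Let $\mu=\sum p_i\delta_{t_i}$ and $\nu=\frac12(\delta_{-\ell/2}+\delta_{\ell/2})$. Put $a:=\cosh(\ell/4)$. For $|t|\le\ell/2$ and $\xi:=\cosh(t/2)\in[1,a]$, the addition formulas give
$$\frac1{\mathcal E(\delta_t,\nu)}=\frac1a\Big(\xi+\frac{a^2-1}\xi\Big).$$
The right side is convex in $\xi$. It equals $a$ at $\xi=1$ and $2-a^{-2}$ at $\xi=a$. Since $a\le\cosh1.05<1.61<\frac{1+\sqrt5}2$, we have $(a-1)(a^2-a-1)\le0$, that is, $a\le2-a^{-2}$. Hence
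$$\mathcal E(\mu,\nu)\ge(2-a^{-2})^{-1}=\mathcal E(\nu,\nu).$$
The Cauchy–Schwarz inequality now gives $E=\mathcal E(\mu,\mu)\ge\mathcal E(\nu,\nu)$, so $1/E\le1+\tanh^2(\ell/4)$.

For $s>0$ we have $\sinh s\le se^{s^2/6}$, and therefore
$$\coth^2s\ge1+\frac{e^{-s^2/3}}{s^2}\ge\frac1{s^2}+\frac23\ge\frac{2\sqrt{2/3}}s>\frac\pi{2s}.$$
With $s=\ell/4$ this yields $\tanh^2(\ell/4)\le\ell/(2\pi)$, as required.

*Case (2): $\ell\ge4.2$.* Put $b:=2\cosh(\ell/2)$ and
$$G(\lambda):=\frac{\sqrt{b\,(3\lambda^2+b\lambda+3)}}{\lambda^2+b\lambda+1},$$
with the square root positive for $\lambda>0$. Both quadratics have their zeros in the open left half-plane. So $G$ is holomorphic near the closed right half-plane, where $G(\lambda)=O(1/|\lambda|)$ at infinity. Moreover,
$$\lambda G(\lambda)^2=\frac{1+3s}{(1+s)^2},\qquad s:=\frac{\lambda+\lambda^{-1}}b.\tag{12}$$
At $\lambda=\lambda_j$ we have $0<s\le1$, and so $\sqrt{\lambda_j}\,G(\lambda_j)\ge1$. By Cauchy's formula,
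$$1\le\sum_jp_j\sqrt{\lambda_j}\,G(\lambda_j)=\frac1{2\pi}\int_{\mathbb R}G(\mathrm i\omega)g(\omega)\,d\omega,\qquad g(\omega):=\sum_j\frac{p_j\sqrt{\lambda_j}}{\lambda_j-\mathrm i\omega}.$$
The same formula gives $\frac1{2\pi}\int_{\mathbb R}|g|^2=E/2$. We apply the Cauchy–Schwarz inequality, use (12), and substitute $v=(\omega-\omega^{-1})/b$. With $\eta:=2/b$, we obtain
$$\frac1E\le\frac1{4\pi}\int_{\mathbb R}|G(\mathrm i\omega)|^2d\omega=\frac1\pi\int_0^\infty\frac{\sqrt{1+9v^2}}{(1+v^2)\sqrt{v^2+\eta^2}}\,dv\le\frac{I_1+I_2}\pi,$$
where
$$I_1:=\int_0^\infty\frac{dv}{(1+v^2)\sqrt{v^2+\eta^2}},\qquad I_2:=\int_0^\infty\frac{\sqrt{1+9v^2}-1}{v(1+v^2)}\,dv.$$
The substitutions $w=v/\sqrt{v^2+\eta^2}$ and $w=\sqrt{1+9v^2}$ give, respectively,
$$I_1=\int_0^1\frac{dw}{1-(1-\eta^2)w^2}=\frac\ell2\coth\frac\ell2=\frac\ell2+\frac\ell{e^\ell-1}<\frac\ell2+0.064,$$
$$I_2=\int_1^\infty\Big(\frac{w+8}{w^2+8}-\frac1{w+1}\Big)dw=\sqrt8\arctan\sqrt8-\ln\frac32<3.077.$$
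Here we used that $\ell/(e^\ell-1)$ is decreasing. Since $0.064+3.077<\pi$, the proof is complete. □

**Proposition 3.1** *Let $x\in\operatorname{int}\mathcal K$. Then the following statements hold.*

**(a)** *For all $y\in\mathcal K$,*
$$\|(x\circ y)_-\|_\infty\le(D(x)-1)\,\|(x\circ y)_+\|_\infty\le\frac{\ln\kappa(x)}{2\pi}\,\|(x\circ y)_+\|_\infty.\tag{13}$$

**(b)** *If $V$ is simple and $r\ge2$, then the first inequality in (13) is an equality for some nonzero $y\in\mathcal K$ with $y\preceq x^{-1}$ and $\lambda_{\max}(x\circ y)=1$.*

**(c)** *In the inequality between the outer terms of (13), no coefficient smaller than $1/(2\pi)$ is valid for all ranks and all $x$.*

**Proof.** (a) Suppose $x\circ y\preceq\varepsilon\mathbf e$, and put $w:=\varepsilon\mathbf e-x\circ y\in\mathcal K$. Lemma 2.1(a),(b) give $0\preceq\Phi w\preceq\varepsilon\mathbf e$. By Lemma 2.1(c),
$$\|\varepsilon\mathbf e-x\circ y\|_\infty\le D(x)\,\varepsilon.\tag{14}$$
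With $\varepsilon=\|(x\circ y)_+\|_\infty$ this reads $-\lambda_{\min}(x\circ y)\le(D(x)-1)\varepsilon$. Now use (10).

(b) We may assume that $x$ is a diagonal matrix in $\mathcal S^r$. Let $p$ attain the minimum in (4). The optimality conditions give $\sum_jk_{ij}p_j=1/D(x)$ whenever $p_i>0$. Hence Lemma 2.2 applies with $q_i:=\sqrt{D(x)p_i}$. The resulting product $I-qq^T$ has the eigenvalue $1$ with multiplicity $r-1$ and the eigenvalue $1-D(x)$.

(c) Use (b) and (11), letting first $r\to\infty$ and then $\kappa(x)\to\infty$. □

In rank two, $D(x)-1=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2<1$, so the logarithm is invisible for the SOCCP.

We now turn to the Euclidean norm, which is the one used in $\psi_0$. Let $C(x)$ be the smallest constant such that
$$\|x\circ y\|^2\le C(x)\,\|(x\circ y)_+\|^2\qquad\forall y\in\mathcal K.$$

**Proposition 3.2** *Let $x\in\operatorname{int}\mathcal K$. Then the following statements hold.*

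**(a)** *$C(x)\le D(x)\le1+\frac1{2\pi}\ln\kappa(x)$.*

**(b)** *If $V$ is simple, then $C(x)\ge D(x)/3$.*

**(c)** *If $V$ is simple, $\kappa\ge1$ and $B:=\min\{r,1+\frac1{2\pi}\ln\kappa\}$, then*
$$\tfrac57\lfloor B\rfloor\le\sup_{\kappa(x)\le\kappa}C(x)\le B.$$
*The supremum of $C(x)$ over all of $\operatorname{int}\mathcal K$ equals $r$.*

**Proof.** (a) Let $z=x\circ y$ with $y\in\mathcal K$. We may assume $z_-\ne0$. By Lemma 2.1,
$$\theta:=\langle\Phi z_-,z_-\rangle/\|z_-\|^2\in[1/D(x),1].$$
The eigenvalues of $\Phi$ lie in $(0,1]$, so $\|\Phi z_-\|^2\le\theta\|z_-\|^2$. It follows that
$$\|\Phi z_--\theta z_-\|^2\le(\theta-\theta^2)\|z_-\|^2.$$
Now $\langle\Phi z,z_-\rangle\ge0$ by Lemma 2.1(b), and $\langle z_+,z_-\rangle=0$. Hence
$$\theta\|z_-\|^2\le\langle z_+,\Phi z_-\rangle=\langle z_+,\Phi z_--\theta z_-\rangle\le\sqrt{\theta-\theta^2}\,\|z_+\|\,\|z_-\|.$$
Thus $\|z_-\|^2\le(\theta^{-1}-1)\|z_+\|^2$, and $\|z\|^2\le D(x)\|z_+\|^2$.

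(b) We may again take $x$ diagonal in $\mathcal S^r$. Select the smallest of the numbers $t_i=\ln\lambda_i$. Then repeatedly select the smallest $t_i$ that exceeds the last selected one by at least $2\pi$. Let $m$ be the number selected.

The $t_i$ fall into $m$ groups, each of diameter less than $2\pi$. Suppose that $p$ in (4) gives these groups the masses $s_1,\dots,s_m$. Discarding the terms between different groups and applying (10) within each group, we get
$$\sum k_{ij}p_ip_j\ge\tfrac12\sum_as_a^2\ge\frac1{2m}.$$
So $D(x)\le2m$.

Let $\gamma:=11/13$. By (9), Lemma 2.2 applies to the selected eigenvalues with $q=\sqrt\gamma\,\mathbf 1$. After padding with zeros, we obtain $y\in\mathcal K$ with $x\circ y=Z\oplus0$, where $Z=I_m-\gamma\mathbf 1\mathbf 1^T$. For $m\ge2$ we have $\gamma m>1$, and the off-diagonal entries of $Z$ equal $-\gamma$. Therefore
$$\|Z_+\|^2=m-1,\qquad\|Z\|^2\ge\gamma^2m(m-1)\ge\tfrac57m(m-1).\tag{15}$$
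Thus $C(x)\ge\frac57m$, which is also true for $m=1$. Hence $C(x)\ge\frac5{14}D(x)\ge D(x)/3$.

(c) The upper bounds follow from (a) and (10). For the lower bound, let $m=\lfloor B\rfloor$ and let $x$ have the eigenvalues $1,e^{2\pi},\dots,e^{2\pi(m-1)}$, with all others equal to $1$. Then $\kappa(x)\le\kappa$, and $C(x)\ge\frac57m$ by the proof of (b).

The last claim is trivial for $r=1$. For $r\ge2$, the example in Prop. 3.1(b) gives $C(x)\ge1+(D(x)-1)^2/(r-1)$. By (11), $D(x)$ can be arbitrarily close to $r$. □

Let $\tilde\psi_\alpha$ be the function (2) with the projection removed. On $\operatorname{int}\mathcal K\times\mathcal K$, Prop. 3.2 gives
$$\psi_\alpha(x,y)\le\tilde\psi_\alpha(x,y)\le\Big(1+\frac{\ln\kappa(x)}{2\pi}\Big)\psi_\alpha(x,y).$$
The term $\psi_{\rm FB}$ does not remove the logarithm. Indeed, it is homogeneous of degree two while $\psi_0$ has degree four. So for $y\ne0$ the ratio $\tilde\psi_\alpha/\psi_\alpha$ at $(tx,ty)$ tends to $\|x\circ y\|^2/\|(x\circ y)_+\|^2$ as $t\to\infty$.

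For the SDCP, complementarity is usually written as $XY=0$. We next show that the positive part of $X\circ Y$ controls this product too. Let $M_m$ be the $m\times m$ matrix with entries $1+\operatorname{sgn}(a-b)$. Then
$$\|M_m\|_\infty=\cot\frac\pi{4m},\qquad\|M_m-M_m^T\|_\infty=2\cot\frac\pi{2m}.\tag{16}$$
The first formula is due to Davies and Simon [10, Theorem 2]. The second holds because the skew-symmetric matrix $M_m-M_m^T$ has the eigenvectors $(\omega^a)_a$, $\omega^m=-1$, with eigenvalues $2(\omega+1)/(\omega-1)$. Both quantities in (16) are at most $4m/\pi$ and are asymptotic to it. The proof below is an approximate block version of the triangular comparison with $M_m$ used in [10].

**Proposition 3.3** *Let $\Gamma_1(\kappa)$ and $\Gamma_2(\kappa)$ be the smallest constants such that*
$$\|XY\|_\infty\le\Gamma_1(\kappa)\|(X\circ Y)_+\|_\infty,\qquad\|XY-YX\|_\infty\le\Gamma_2(\kappa)\|(X\circ Y)_+\|_\infty$$
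*for all Hermitian matrices $X\succ0$, $Y\succeq0$ of any order with $\kappa(X)\le\kappa$. Then, for $i=1,2$,*
$$\Gamma_i(\kappa)=\frac2{\pi^2}\ln\kappa+O\big(\sqrt{\ln\kappa}\big)\qquad(\kappa\to\infty).$$
*The same holds if only real symmetric matrices are allowed.*

**Proof.** Put $\ell:=\ln\kappa$. For the upper bound, scale $Y$ so that $X\circ Y\preceq I$, and set
$$A:=I-XY,\qquad W:=\tfrac12(A+A^*)=I-X\circ Y\succeq0.$$
Then
$$A=X^{1/2}\,\Phi(W)\,X^{-1/2},\qquad0\preceq\Phi(W)\preceq I.\tag{17}$$
Let $N(\ell)$ be the supremum of $\|A\|_\infty$ over all pairs $X\succ0$, $Y\succeq0$ with $X\circ Y\preceq I$ and $\ln\kappa(X)\le\ell$. By (17), $N(\ell)\le e^{\ell/2}$.

Let $\ell\ge1$ and $1\le m\le\lceil\ell\rceil$, so that $\delta:=\ell/m\ge\frac12$. Partition an interval of length $\ell$ containing the spectrum of $\ln X$ into $m$ consecutive intervals of length $\delta$. Let $\Pi_1,\dots,\Pi_m$ be the corresponding spectral projections, in increasing order. Write $A_{ab}=\Pi_aA\Pi_b$ and $W_{ab}=\Pi_aW\Pi_b$. Since $A_{ab}=2W_{ab}-(A_{ba})^*$, we have
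$$A=T+\sum_a(A_{aa}-W_{aa})+U-U^*,\tag{18}$$
where
$$T:=\sum_{a,b}(M_m)_{ab}W_{ab},\qquad U:=\sum_{a<b}A_{ab}.$$

We estimate the terms of (18). For $a<b$, (17) gives $\|A_{ab}\|_\infty\le e^{-(b-a-1)\delta/2}$. Summing over the block diagonals, we get
$$\|U\|_\infty\le(1-e^{-\delta/2})^{-1}\le5.$$
The compressions of $X$ and $Y$ to the range of $\Pi_a$ form a pair admissible for $N(\delta)$. As $A_{aa}-W_{aa}$ is the skew-Hermitian part of $A_{aa}$, it follows that
$$\|A-T\|_\infty\le N(\delta)+10.\tag{19}$$
Applying (14) and (10) to the same compressions gives $\|W_{aa}\|_\infty\le1+\delta/(2\pi)$. Now $T=R^*(M_m\otimes I)R$, where $Rv:=(W^{1/2}\Pi_av)_{a=1}^m$ and $R^*R=\sum_aW_{aa}$. Hence, by (16),
$$\max\{\|T\|_\infty,\|T-T^*\|_\infty\}\le\frac{4m}\pi\Big(1+\frac\delta{2\pi}\Big)=\frac{2\ell}{\pi^2}+\frac{4m}\pi.\tag{20}$$

First take $m=\lceil\ell\rceil$. Then $N(\delta)\le e^{1/2}$, and (19)–(20) give $N(\ell)\le2\ell+13$. This bound is trivially true for $\ell<1$ as well. Next take $m=\lceil\sqrt\ell\,\rceil$. Then (19) gives $\|A-T\|_\infty\le2\sqrt\ell+23$. Since $XY=I-A$ and $XY-YX=A^*-A$, both upper bounds follow from (20).

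For the lower bound, let $n\ge2$ and put
$$h=\frac\ell{n-1},\qquad X=\operatorname{diag}(e^h,e^{2h},\dots,e^{nh}),\qquad\gamma=\frac h{h+2\pi}.$$
By (8) and Lemma 2.2, there is a real $Y\succeq0$ with $X\circ Y=I-\gamma\mathbf 1\mathbf 1^T$. The largest eigenvalue of this product is $1$. The entries of $A=I-XY$ are
$$\gamma\,\frac{2\lambda_i}{\lambda_i+\lambda_j}=\gamma\Big(1+\tanh\frac{(i-j)h}2\Big).$$
Bounding the absolute row and column sums, we find
$$\|A-\gamma M_n\|_\infty\le\frac{2\gamma}h\int_0^\infty\Big(1-\tanh\frac t2\Big)dt=\frac{4\gamma\ln2}h<1.$$
As $n\to\infty$, we have $\gamma n\to\ell/(2\pi)$. So (16) gives $\Gamma_i(\kappa)\ge2\ell/\pi^2-2$ for $i=1,2$. □

## 4 Boundary points and error bound

At a solution of (1), both $\zeta$ and $F(\zeta)$ are typically singular, so estimates without a condition number are needed. For $0<\varepsilon<1$, let $\omega_\infty(\varepsilon)$ be the supremum of $\|x\circ y\|_\infty$ over all Euclidean Jordan algebras and all $x,y\in\mathcal K$ with
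$$\|x\|_\infty\le1,\qquad\|y\|_\infty\le1,\qquad\|(x\circ y)_+\|_\infty\le\varepsilon.$$
Define $\omega_2(\varepsilon)$ in the same way with the Euclidean norm throughout. The next proposition shows that, on bounded feasible pairs, $\psi_0\to0$ forces $x\circ y\to0$ uniformly in the rank, and it gives the rate.

**Proposition 4.1** *Let $\Lambda:=\frac1{2\pi}\ln\frac1\varepsilon$. Then the following statements hold.*

**(a)** *$(\Lambda-1)\,\varepsilon\le\omega_\infty(\varepsilon)\le(\Lambda+2)\,\varepsilon$ for all $0<\varepsilon<1$.*

**(b)** *$\big(\frac57-o(1)\big)\Lambda\varepsilon^2\le\omega_2(\varepsilon)^2\le(1+o(1))\,\Lambda\varepsilon^2$ as $\varepsilon\to0$.*

**Proof.** (a) Let $(x,y)$ be admissible and put $w:=\varepsilon\mathbf e-x\circ y\in\mathcal K$. Let $c$ be the sum of the spectral idempotents of $x$ with $\lambda_i\ge\varepsilon$, and let $d=\mathbf e-c$.

If $c\neq0$, then $P(c)x$ has condition number at most $1/\varepsilon$ in the algebra $P(c)V$. So (5), (14) and (10) give
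$$P(c)w\preceq(1+\Lambda)\varepsilon c,$$
and this is trivial if $c=0$. Since $\|P(d)x\|_\infty\le\varepsilon$ and $\|P(d)y\|_\infty\le1$, identity (5) also gives $P(d)w\preceq2\varepsilon d$. By (6) with $t=2/(1+\Lambda)$,
$$w\preceq(1+t)P(c)w+(1+t^{-1})P(d)w\preceq(\Lambda+3)\,\varepsilon\mathbf e.$$
Hence $-(\Lambda+2)\varepsilon\mathbf e\preceq x\circ y\preceq\varepsilon\mathbf e$.

For the lower bound, let $x\in\mathcal S^r$ have eigenvalues in geometric progression from $\varepsilon$ to $1$, and take $y$ from Prop. 3.1(b). The pair $(x,\varepsilon y)$ is admissible because $\varepsilon y\preceq\varepsilon x^{-1}\preceq\mathbf e$. Its product has spectral norm at least $(D(x)-1)\varepsilon$. Now let $r\to\infty$ in (11).

(b) Let $(x,y)$ be admissible, fix $\tau>0$, and put $x':=x+\tau\varepsilon\mathbf e$. Then $\kappa(x')\le1+1/(\tau\varepsilon)$ and $\|x'\circ y-x\circ y\|\le\tau\varepsilon$. As the projection is nonexpansive, Prop. 3.2(a) gives
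$$\|x\circ y\|\le\tau\varepsilon+(1+\tau)\,\varepsilon\,\sqrt{1+\frac1{2\pi}\ln\Big(1+\frac1{\tau\varepsilon}\Big)}.$$
Letting $\varepsilon\to0$ and then $\tau\to0$ proves the upper bound.

For the lower bound, let $\varepsilon$ be so small that $m:=1+\lfloor\frac1{2\pi}\ln\frac1{4\varepsilon}\rfloor\ge2$, and put
$$X=\tfrac12\operatorname{diag}(1,e^{-2\pi},\dots,e^{-2\pi(m-1)}).$$
Then $\|X\|\le1$ and $\|X^{-1}\|\le4e^{2\pi(m-1)}\le1/\varepsilon$. Lemma 2.2 provides $Y$ with $0\preceq Y\preceq X^{-1}$ and $X\circ Y=Z$, where $Z$ is as in (15). The pair $(X,\varepsilon Y/\sqrt{m-1})$ is admissible, and the squared norm of its product is at least $\frac57m\varepsilon^2$. □

One might expect this loss to pass to error bounds. The next lemma shows that it does not pass to the natural residual $\phi_{\rm NR}(x,y):=x-(x-y)_+$ when $x-y$ is well away from being singular.

**Lemma 4.1** *Let $x,y\in V$ and suppose $\sigma:=\lambda_{\min}(|x-y|)>0$. Then*
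$$\|\phi_{\rm NR}(x,y)\|\le\frac{\sqrt2}\sigma\|(x\circ y)_+\|+2\|x_-\|+2\|y_-\|.\tag{21}$$
*The constant $\sqrt2$ is optimal already in $\mathcal S^2$.*

**Proof.** Write $v=x-y$ and $\phi=\phi_{\rm NR}(x,y)$. Then $x=v_++\phi$ and $y=v_-+\phi$, so
$$x\circ y=|v|\circ\phi+\phi^2.$$
Let $\phi=\sum_j\mu_ju_j$ be a spectral decomposition. For $\mu_j>0$,
$$\langle(x\circ y)_+,u_j\rangle\ge\langle x\circ y,u_j\rangle=\mu_j\langle|v|,u_j\rangle+\mu_j^2\ge\sigma\mu_j.$$
Bessel's inequality gives $\sigma\|\phi_+\|\le\|(x\circ y)_+\|$.

To estimate $\phi_-$, let $c$ be the sum of the spectral idempotents of $v$ with positive eigenvalues, and let $d=\mathbf e-c$. Then $P(c)\phi=P(c)y$ and $P(d)\phi=P(d)x$. By (6) with $t=1$,
$$-\phi=P(c-d)\phi-2P(c)y-2P(d)x\preceq P(c-d)\phi_++2P(c)y_-+2P(d)x_-.$$
The three operators on the right have norm at most $1$. Taking the inner product with $\phi_-$ yields
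$$\|\phi_-\|\le\|\phi_+\|+2\|x_-\|+2\|y_-\|.$$
Since $\|\phi\|^2=\|\phi_+\|^2+\|\phi_-\|^2$, the triangle inequality in $\mathbb R^2$ gives (21).

For optimality, take $x=aa^T$ and $y=bb^T$ with unit vectors $a,b\in\mathbb R^2$ and $a^Tb=t\in(0,1)$. Then $\sigma=\sqrt{1-t^2}$. The eigenvalues of $\phi$ are $\frac12(1\pm t-\sigma)$, and those of $x\circ y$ are $\frac t2(t\pm1)$. Hence $\sigma\|\phi\|/\|(x\circ y)_+\|\to\sqrt2$ as $t\to0$. □

In this example $\langle x,y\rangle=t^2$, while $\|\phi\|$ has order $t$. So no multiple of $\langle x,y\rangle$ can replace $\|(x\circ y)_+\|$ in (21).

**Proposition 4.2** *Suppose that $F$ is Lipschitz continuous with constant $\beta$ and strongly monotone with modulus $\rho>0$, that is, $\langle F(\zeta)-F(\xi),\zeta-\xi\rangle\ge\rho\|\zeta-\xi\|^2$ for all $\zeta,\xi\in V$. Let $\zeta^*$ solve (1). Then, for every $\zeta$ with $\sigma(\zeta):=\lambda_{\min}(|\zeta-F(\zeta)|)>0$,*
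$$\|\zeta-\zeta^*\|\le\frac{1+\beta}\rho\Big(\frac{\sqrt2}{\sigma(\zeta)}\|(F(\zeta)\circ\zeta)_+\|+2\|F(\zeta)_-\|+2\|\zeta_-\|\Big).\tag{22}$$

**Proof.** We use the standard natural residual estimate; see [11, Theorem 2.3.3]. Put $\phi=\phi_{\rm NR}(\zeta,F(\zeta))$. The pairs $(\zeta-\phi,F(\zeta)-\phi)$ and $(\zeta^*,F(\zeta^*))$ are both complementary. Therefore
$$\langle\zeta-\zeta^*-\phi,\ F(\zeta)-F(\zeta^*)-\phi\rangle\le0.$$
Expanding gives $\rho\|\zeta-\zeta^*\|^2\le(1+\beta)\|\phi\|\,\|\zeta-\zeta^*\|$. Now apply Lemma 4.1. □

If $\zeta^*$ is strictly complementary, then $\sigma(\zeta)\to\lambda_{\min}(\zeta^*+F(\zeta^*))>0$ as $\zeta\to\zeta^*$. The three residuals in (22) are those of [6, Prop. 4.1], where they bound the *squared* distance without a Lipschitz assumption. Under the present assumptions they bound the distance itself near $\zeta^*$, and the rank does not enter the constants.

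## 5 Concluding Remarks

We have determined how much of the Jordan product of a feasible pair is lost under the projection in Chen's merit function. On an irreducible cone the loss is measured by $D(x)$. This quantity is at most $2$ on a second-order cone, and in general it is at most $1+\frac1{2\pi}\ln\kappa(x)$. The logarithm cannot be avoided when the rank is large, but it does not affect the error bound (22).

The leading constants in the spectral norm are sharp. In the Euclidean norm we have found the exact order but not the exact leading constant. Prop. 3.2 places the rank-free coefficient of $\ln\kappa$ between $5/(14\pi)$ and $1/(2\pi)$, and its value remains open. We also do not know whether the remainder in Prop. 3.3 is bounded.

## References

[1] S. A. Abed, I. Nikolaeva and A. Novikov, How characterisations of traces and central elements fail: sharp violation constants via Michelson contrast and noncentrality, arXiv:2610.34388, 2026.

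[2] N. Alikakos and P. W. Bates, Estimates for the eigenvalues of the Jordan product of Hermitian matrices, *Linear Algebra Appl.* 57 (1984) 41–56.

[3] C. S. Ballantine, A note on the matrix equation $H=AP+PA^*$, *Linear Algebra Appl.* 2 (1969) 37–47.

[4] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017) 1227–1248.

[5] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[6] J.-S. Chen, A new merit function and its related properties for the second-order cone complementarity problem, *Pacific J. Optim.* 2 (2006) 167–179.

[7] J.-S. Chen, Two classes of merit functions for the second-order cone complementarity problem, *Math. Methods Oper. Res.* 64 (2006) 495–519.

[8] J.-S. Chen and P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, *Math. Program.* 104 (2005) 293–327.

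[9] X. Chi, Z. Wan and Z. Hao, A two-parametric class of merit functions for the second-order cone complementarity problem, *J. Appl. Math.* (2013), Article 571927.

[10] E. B. Davies and B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle, *J. Approx. Theory* 141 (2006) 189–213.

[11] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[12] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[13] W. Kahan, Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, *Proc. Amer. Math. Soc.* 39 (1973) 235–241.

[14] T. Leinster and M. W. Meckes, Maximizing diversity in biology and beyond, *Entropy* 18 (2016), Article 88.

[15] Y.-J. Liu, L.-W. Zhang and Y.-H. Wang, Some properties of a class of merit functions for symmetric cone complementarity problems, *Asia-Pac. J. Oper. Res.* 23 (2006) 473–495.

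[16] D. W. Nicholson, Eigenvalue bounds for $AB+BA$, with $A,B$ positive definite matrices, *Linear Algebra Appl.* 24 (1979) 173–184.

[17] A. Novikov and I. Nikolaeva, Michelson and logarithmic operator contrasts: spectral geometry, tracial extensions, and random products, arXiv:2611.21667, 2026.

[18] W. G. Strang, Eigenvalues of Jordan products, *Amer. Math. Monthly* 69 (1962) 37–40.

[19] K. Yamada, N. Yamashita and M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, in *Nonlinear Optimization and Related Topics*, G. Di Pillo and F. Giannessi (eds.), Kluwer, 2000.
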